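# Expectations from Threshold Queries: The Price of One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner wants to estimate $\mathbb E f(X_1,\dots,X_d)$, where $f$ is known and the $X_i$ are independent with unknown distributions on $\{1,\dots,K\}$. In each of $n$ rounds it chooses one threshold per variable and learns only on which side of it a fresh draw falls. The general method has been to learn the marginal distribution functions, which is possible only at rate $n^{-1/3}$. We determine the minimax error for every $f$, up to a factor $d$ and logarithms. It is the largest change in $\mathbb Ef$ caused by moving one marginal by $n^{-1/2}$ in Kolmogorov distance. We also find the dependence on $d$, up to logarithms, for two basic classes. The error is $d/\sqrt n$ for functions of unit variation along each coordinate and $\sqrt{d/n}$ for bounded monotone functions. The choice of thresholds matters: with uniformly random thresholds, the optimal rate for $\mathbb P[X_1<X_2]$ is $n^{-2/5}$, even for bounded densities.

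**Keywords:** threshold queries, pricing queries, product distributions, functional estimation, minimax rates

## 1 Introduction

Many quantities can be measured only by comparison. A seller sees whether a buyer accepts a price, and an engineer sees whether a component survives a load. Each observation is one bit about a fresh draw, and the draw itself stays hidden.

For a single distribution, this feedback is well understood. The mean and the median can be estimated to accuracy $\varepsilon$ with about $\varepsilon^{-2}$ queries, while the whole distribution function requires about $\varepsilon^{-3}$ (Paes Leme et al., 2023).

Many quantities of interest involve several independent draws. Examples are the probability that a buyer's value exceeds a seller's cost, the area under a ROC curve, and the revenue of a given auction. One can estimate them by learning every marginal, at cost $\varepsilon^{-3}$. For certain bilateral-trade objectives, integral identities bring the cost down to $\varepsilon^{-2}$ (Cesa-Bianchi et al., 2024; Bachoc et al., 2024, 2026), with a separate analysis for each objective. To our knowledge, the optimal distribution-free rate was unknown for general functions, and already for $\mathbb P[X_1<X_2]$.

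We determine this rate. For the purpose of evaluating a given expectation, $n$ rounds are as useful as knowing every marginal distribution function within about $n^{-1/2}$, although no learner can estimate those functions so accurately.

### 1.1 Problem Formulation

Fix $K\ge2$, write $[K]=\{1,\dots,K\}$, and let $P=P_1\otimes\dots\otimes P_d$ be an unknown product distribution on $[K]^d$.

> **Interaction Protocol: Threshold Queries.** For $t=1,\dots,n$:
> 1. The learner chooses $z_t\in[K]^d$, using past answers and internal randomness.
> 2. A fresh vector $X_t\sim P$ is drawn.
> 3. The learner observes $\mathbb I\{X_{t,i}\le z_{t,i}\}$ for each $i\in[d]$.

**Learning objective.** We write $\mu\varphi$ for the expectation of $\varphi$ under $\mu$, and $F_\mu$ for the cdf of $\mu$. Given $f:[K]^d\to\mathbb R$, the learner outputs an estimate $\widehat\theta$ of $Pf$. The minimax error is
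$$R_n(f)=\inf_{\text{learners}}\ \sup_P\ \big(\mathbb E(\widehat\theta-Pf)^2\big)^{1/2}.$$

**The modulus.** A *section* $f_{i,x}:[K]\to\mathbb R$ is obtained by varying coordinate $i$ and fixing the others as in $x$. For $\varphi:[K]\to\mathbb R$ and $\eta>0$, define
$$w(\varphi,\eta)=\max\{\mu\varphi-\nu\varphi:\ \|F_\mu-F_\nu\|_\infty\le\eta\},$$
where $\mu,\nu$ range over distributions on $[K]$. Set
$$\omega_i(\eta)=\max_x w(f_{i,x},\eta),\qquad \omega(\eta)=\sum_{i=1}^d\omega_i(\eta).$$
Changing one marginal at a time shows that product distributions $P,Q$ satisfy
$$|Pf-Qf|\le\omega(\eta)\quad\text{whenever}\quad\max_i\|F_{P_i}-F_{Q_i}\|_\infty\le\eta.\tag{1}$$

**Notation.** For $z<K$ let $\Delta\varphi(z)=\varphi(z+1)-\varphi(z)$. Let $V(\varphi)=\sum_{z<K}|\Delta\varphi(z)|$ and $\operatorname{osc}\varphi=\max\varphi-\min\varphi$. Throughout,
$$H=\lceil\log_2K\rceil,\qquad \ell=\ln(2eH),\qquad L=\log_2(2n).$$
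The notation $\widetilde O,\widetilde\Theta$ hides powers of $H$ and $L$.

### 1.2 Our Contributions

- *A Rate for Every Function.* Theorems 3 and 4 give
$$\tfrac1{25}\max_i\omega_i(n^{-1/2})\ \le\ R_n(f)\ \le\ 9L\sqrt{H\ell}\ \sum_i\omega_i(n^{-1/2}).$$
Learning the marginals and applying (1) gives only $\widetilde O(\omega(n^{-1/3}))$. The characterization extends to all polynomial functionals of a single distribution (Corollary 5).
- *The Price of Dimension.* The worst-case error is $\widetilde\Theta(d/\sqrt n)$ for functions whose sections have variation at most one. It is $\widetilde\Theta(\sqrt{d/n})$ for monotone functions with values in $[0,1]$ (Theorems 7 and 8). In both cases, threshold feedback needs about $d$ times as many rounds as full samples.
- *The Price of a Large Domain.* The factor $\sqrt{\log K}$ is necessary, already for $\mathbb P[X_1<X_2]$ (Theorem 9).
- *The Role of the Thresholds.* Non-adaptive learners have constant error for $\mathbb P[X_1<X_2]$ on large domains (Theorem 9). For bounded densities and uniformly random thresholds, the optimal rate is $n^{-2/5}$ (Theorem 10).

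### 1.3 Techniques and Challenges

A first attempt is to simulate samples. Noisy binary search locates a random quantile to accuracy $\varepsilon$ with about $\varepsilon^{-2}$ queries. Averaging $\varepsilon^{-2}$ such samples costs $\varepsilon^{-4}$.

Multilevel Monte Carlo replaces this average by a sum of corrections between successive accuracies. A correction at accuracy $\eta$ costs $\eta^{-2}$ queries, so it needs variance $O(\eta^2)$ for the total to be $\varepsilon^{-2}$. Coupling two simulated samples does not achieve this. If $f$ has a jump, the samples may fall on opposite sides of it with probability $\eta$, which leads back to $\varepsilon^{-3}$.

We instead query the jumps directly. After simulating the other coordinates, the learner knows the section of $f$ in coordinate $i$. It draws a jump of that section and measures the difference between the two simulators' cdfs there. This difference has size $\eta$, as required. The Local Reconstruction Lemma supplies the missing ingredient: an exactly unbiased estimate of the cdf of a noisy search, at the cost of one search.

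For monotone functions, all coordinates may be pivotal at the same simulated point, which inflates the variance. We therefore draw two values per coordinate and let each coordinate use its own random corner of the resulting cube. Parseval's identity on the cube then saves a factor $\sqrt d$.

The dimension lower bounds hide one sign in the parity of each variable. A sample often reveals that sign, while a query says little about it. The hard function measures the distance of the signs from a random code.

### 1.4 Related Work

Karp and Kleinberg (2007) studied noisy binary search. Meister and Nietert (2021) and Okoroafor et al. (2023) studied means, medians and cdfs under threshold feedback, including for adversarial data. The latter paper learns a cdf with $O(\varepsilon^{-3}\log K)$ queries. Paes Leme et al. (2023) developed the model for pricing, and Lau and Scarlett (2025) treat one-bit mean estimation. These works concern one variable. Teng and Wang (2025) consider independent item values and learn unit-demand prices in $\widetilde O(d/\varepsilon^3)$ rounds of our protocol. Their goal is optimization, for which $\varepsilon^{-3}$ is necessary even with one item.

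The closest results come from bilateral trade. Cesa-Bianchi et al. (2024) express the gain from trade through threshold probabilities, and Bachoc et al. (2024) do so for the smaller of the two traders' gains. Bachoc et al. (2026) handle nonpositive Hölder means of the gains, using a singular kernel and a double sum over seller and buyer observations. Their estimator is non-adaptive and works for all prices simultaneously. Ours adapts its queries and applies to an arbitrary given function of any number of variables. The upper bound in Theorem 10 uses a double sum of their kind.

With random thresholds, the observations are known as current status data. Smooth linear functionals are then estimable at rate $n^{-1/2}$ under regularity conditions (Groeneboom and Wellner, 1992). Moduli of continuity characterize rates for linear functionals quite generally (Donoho and Liu, 1991; Polyanskiy and Wu, 2019), but two-point bounds can fail to be sharp for quadratic ones (Bickel and Ritov, 1988). Our results show that with adaptive thresholds they are sharp, up to logarithms, in every fixed degree.

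We borrow multilevel estimation from Heinrich (2001) and Giles (2008). Local access to a monotone correction of a table appears in Saks and Seshadhri (2010). The monotone analysis adapts the usual bound on total influence (O'Donnell, 2014), and the random-code argument is a form of soft covering (Wyner, 1975).

## 2 The Local Reconstruction Lemma

Consider one distribution $\mu$ on $[K]$, with cdf $F$. Fix a balanced binary search tree with leaves $1,\dots,K$ and internal nodes $1,\dots,K-1$. Among the leaves below node $z$, those at most $z$ lie to its left. Every path from the root contains at most $H$ internal nodes.

The procedure $\mathrm{Sample}(m)$ draws $U$ uniformly from $(0,1]$ and walks down from the root. At node $z$ it queries threshold $z$ a total of $m$ times, and goes left if $U$ is at most the average answer. It returns the leaf reached. Denote the law of this leaf by $\mu^{(m)}$ and its cdf by $F^{(m)}$.

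**Lemma 1 (Local Reconstruction Lemma).** *For every $m\ge1$ and $z<K$, there is a procedure $\mathrm{Eval}(m,z)$ using at most $Hm$ queries whose output $E$ satisfies*
$$\mathbb EE=F^{(m)}(z),\qquad \mathbb E\big(E-F(z)\big)^2\le\min\Big\{\frac{\ell}{2m},\ \frac{H\,F(z)(1-F(z))}{m}\Big\}.$$

We use Eval for the part of a section that has small variation and Sample for the part that has small range. The next lemma identifies the best split.

**Lemma 2 (Splitting Lemma).** *For every $\varphi:[K]\to\mathbb R$ and $\eta>0$,*
$$w(\varphi,\eta)=\min_g\big\{\eta V(g)+\operatorname{osc}(\varphi-g)\big\}.$$
*In particular, $\omega(c\eta)\le c\,\omega(\eta)$ for all $c\ge1$.*

Both lemmas are proved in Appendix A.

## 3 A Multilevel Estimation Procedure

### 3.1 Estimators

Every call below uses fresh queries and fresh randomness. Calls on different coordinates run in parallel.

**Definition 1 (Section Estimator).** Given $\varphi$ and $m$, write $\varphi=g+r$, where $g$ is a minimizer in Lemma 2 for $\eta=m^{-1/2}$. Draw $Z$ with $\mathbb P[Z=z]=|\Delta g(z)|/V(g)$ and return
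$$D=V(g)\operatorname{sign}(\Delta g(Z))\big(\mathrm{Eval}(m,Z)-\mathrm{Eval}(2m,Z)\big)+r(\mathrm{Sample}(2m))-r(\mathrm{Sample}(m)).$$
The first term is omitted if $V(g)=0$.

**Definition 2 (Correction at Precision $m$).** Draw $s$ uniformly from $[0,1]$ and set $\mu_i=(1-s)P_i^{(m)}+sP_i^{(2m)}$. Using Sample, draw $x^0,x^1$ independently from $\bigotimes_i\mu_i$. For $b\in\{0,1\}^d$, write $x^b=(x_1^{b_1},\dots,x_d^{b_d})$. For each $i$, draw a new uniform $b$ and let $D_i$ be the section estimator of $f_{i,x^b}$, run on coordinate $i$. Return $C_m=\sum_iD_i$.

Drawing $x^0,x^1$ takes at most $4Hm$ rounds, and the section estimators take at most $6Hm$.

> **Algorithm 1: Multilevel Estimation.** Input: budget $n$ and initial precision $m_0$.
> 1. If $n<10LHm_0$, return any value of $f$.
> 2. Let $J$ be the largest integer such that $M=2^Jm_0$ satisfies $10LHM\le n$.
> 3. Average $f$ over $M/m_0$ independent draws from $\bigotimes_iP_i^{(m_0)}$.
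> 4. For each $m=2^jm_0$ with $0\le j<J$, average $M/m$ independent copies of $C_m$.
> 5. Return the sum of these $J+1$ averages.

When step 1 does not apply,
$$J+1\le L\qquad\text{and}\qquad \frac{n}{20LH}<M\le n.\tag{2}$$
The algorithm therefore uses at most $(10J+1)HM\le n$ rounds.

### 3.2 Estimation Error Bounds

**Theorem 3 (Upper Bound for Every Function).** *For every $f$, $P$ and $n\ge1$, Algorithm 1 with $m_0=1$ has root mean squared error at most*
$$9L\sqrt{H\ell}\ \omega(n^{-1/2}).$$

**Proof Sketch.** The means of the corrections telescope. A correction at precision $m$ has size $\omega(m^{-1/2})$, up to logarithms, and averaging $M/m$ copies reduces this to at most $\omega(M^{-1/2})$. The bias obeys the same bound. Appendix B gives the full proof. ∎

**Theorem 4 (Lower Bound for Every Function).** *For every $f$ and $n\ge1$,*
$$R_n(f)\ge\tfrac1{25}\max_i\omega_i(n^{-1/2}).$$

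**Proof Sketch.** Take two distributions that attain the modulus and add atoms at both endpoints. Every query then carries $O(1/n)$ information about which one is present. See Appendix C. ∎

For example, all sections of $\mathbb I\{x_1<x_2\}$ have variation at most one. All sections of the indicator of a convex set have variation at most two. For fixed $d$, these probabilities can thus be estimated in $\widetilde O(\varepsilon^{-2})$ rounds.

### 3.3 Two Consequences

The first consequence covers quantities such as the variance, the Gini mean difference and the collision probability.

**Corollary 5 (Polynomial Functionals).** *Let $f$ be symmetric. The minimax error for estimating $\mu^{\otimes d}f$ from $n\ge d$ threshold queries to one unknown distribution $\mu$ lies between $c_d\,\omega_1(n^{-1/2})$ and $C_dL\sqrt{H\ell}\ \omega_1(n^{-1/2})$, where $c_d,C_d>0$ depend only on $d$.*

The second concerns learning over a class.

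**Corollary 6 (Lipschitz Classes).** *Let $\mathcal F$ be a finite class whose sections satisfy $|\Delta f_{i,x}(z)|\le1/K$. Then $\widetilde O(d^2\varepsilon^{-2}\log(2|\mathcal F|/\delta))$ rounds suffice to estimate all $Pf$, $f\in\mathcal F$, within $\varepsilon\in(0,1)$, with probability at least $1-\delta$.*

The proofs are in Appendices C and B, respectively.

## 4 Dependence on the Dimension

If every section has variation at most one, Theorem 3 gives error $\widetilde O(d/\sqrt n)$. Monotonicity improves this bound.

**Theorem 7 (Monotone Upper Bound).** *Let $f:[K]^d\to[0,1]$ be nondecreasing in each coordinate. Run Algorithm 1 with $m_0=dH$, taking $g=\varphi$ in every section estimator. Its root mean squared error is at most*
$$37L^{3/2}H\sqrt{d/n}.$$

**Proof Sketch.** Given the cube spanned by $x^0,x^1$, the terms $D_i$ are independent. Their means are controlled by the variances of the averaged sections, and the expected sum of these variances is at most $1/2$. See Appendix D. ∎

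**Theorem 8 (Dimension Lower Bounds).** *There is a universal $c>0$ such that, whenever $K\ge28\sqrt n$:*

1. *some $f$ whose sections have variation at most one satisfies $R_n(f)\ge cd/\sqrt n$;*
2. *if $n\ge d$, some nondecreasing $f:[K]^d\to[0,1]$ satisfies $R_n(f)\ge c\sqrt{d/n}$.*

**Proof Sketch.** The answers cannot distinguish a uniform sign vector from a random word of a suitable code. The distance of a sample from the code differs by order $d$ between these cases. See Appendix D. ∎

With full samples, the empirical mean has error $O(\sqrt{d/n})$ on the first class, by the Efron–Stein inequality, and $O(1/\sqrt n)$ on the second.

## 5 Dropping Adaptivity

Comparing two variables already forces the learner to search.

**Theorem 9 (Large Domains).** *Let $f(x_1,x_2)=\mathbb I\{x_1<x_2\}$ and $K\ge(16n)^4$. For a universal $c>0$,*
$$R_n(f)\ge c\min\Big\{1,\sqrt{\tfrac{\ln K}{n}}\Big\}.$$
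*Every learner whose thresholds do not depend on the answers has worst-case error at least $1/16$.*

Regularity of the distributions does not make random thresholds optimal either.

**Theorem 10 (Uniform Thresholds).** *Let $X_1,X_2$ be independent with unknown densities on $[0,1]$ bounded by $2$. If all $2n$ thresholds are independent and uniform on $[0,1]$, the minimax root mean squared error for $\mathbb P[X_1<X_2]$ is $\Theta(n^{-2/5})$.*

Both theorems are proved in Appendix E. In the setting of Theorem 10, rounding to $K=2n$ equal cells changes the target by at most $1/n$. An adaptive learner therefore achieves $\widetilde O(n^{-1/2})$ by Theorem 3.

## 6 Computational Costs

A section estimator reads $K$ values of $f$ and solves a linear program with $O(K)$ variables and constraints. There are at most $nd$ such calls. Given access to $f$, the computation is polynomial in $n$, $d$ and $K$, and never enumerates $[K]^d$.

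## 7 Further Directions

We have not determined the exact logarithmic factors. For an individual function, Theorems 3 and 4 also leave a factor of up to $d$, and a finer invariant would be needed to remove it. A broader question concerns classes of discontinuous functions. One threshold function needs about $\varepsilon^{-2}$ rounds and all of them together need about $\varepsilon^{-3}$. It would be useful to characterize the rates in between.

## Appendix A. Proofs of the Reconstruction and Splitting Lemmas

**Proof of Lemma 1.** Imagine that all averages have been drawn in advance. This gives a table $A$ with independent entries, where $mA(y)\sim\mathrm{Bin}(m,F(y))$. Let $Q_A(u)$ be the leaf reached when $U=u$, and set
$$E=\mathrm{Leb}\{u\in(0,1]:Q_A(u)\le z\}.$$
Then $\mathbb EE=F^{(m)}(z)$.

Let $\pi$ be the path from the root to the internal node $z$, inclusive. Let $y$ be the last node of $\pi$ that the search visits.

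- If $y=z$, then $Q_A(u)\le z$ exactly when $u\le A(z)$.
- If $y<z$, the path goes right at $y$ and the search goes left. Hence $u\le A(y)$ and $Q_A(u)\le z$.
- If $y>z$, the search goes right. Hence $u>A(y)$ and $Q_A(u)>z$.

Thus $E$ depends only on the entries along $\pi$, and Eval computes it by querying those entries. The three cases also give
$$\min_{y\in\pi,\ y\ge z}A(y)\ \le\ E\ \le\ \max_{y\in\pi,\ y\le z}A(y).$$

Since $F$ is nondecreasing, we can couple each $A(y)$ with a variable $B(y)$ such that $mB(y)\sim\mathrm{Bin}(m,F(z))$, with $A(y)\le B(y)$ for $y\le z$ and $A(y)\ge B(y)$ for $y\ge z$. It follows that
$$(E-F(z))^2\le\max_{y\in\pi}(B(y)-F(z))^2.$$
Bounding the maximum by the sum gives the bound $HF(z)(1-F(z))/m$. By Hoeffding's inequality, the maximum exceeds $t$ with probability at most $\min\{1,2He^{-2mt}\}$. Integrating over $t$ gives $\ell/(2m)$. ∎

**Proof of Lemma 2.** Summation by parts gives
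$$\mu g-\nu g=\sum_{z<K}\big(F_\nu(z)-F_\mu(z)\big)\Delta g(z).\tag{3}$$
Hence $\inf_g\{\eta V(g)-(\mu-\nu)g\}$ is zero if $\|F_\mu-F_\nu\|_\infty\le\eta$, and $-\infty$ otherwise. Therefore
$$w(\varphi,\eta)=\max_{\mu,\nu}\ \inf_g\ \big\{(\mu-\nu)(\varphi-g)+\eta V(g)\big\}.$$
This is the Lagrangian form of a feasible, bounded linear program. By duality we may exchange the two operations, and the infimum is attained. Finally, $\max_{\mu,\nu}(\mu-\nu)(\varphi-g)=\operatorname{osc}(\varphi-g)$. ∎

## Appendix B. Proofs for the General Upper Bound

Write $\theta_m=(\bigotimes_iP_i^{(m)})f$ and $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

**Proof of Theorem 3.** We have $\operatorname{osc}f\le\omega(1)$ by (1). If step 1 applies, the error is thus at most
$$\omega(1)\le\sqrt n\,\omega(n^{-1/2})\le\sqrt{10LH}\,\omega(n^{-1/2}).$$
Assume from now on that it does not apply.

*Step 1: one section.* By Lemma 1 and (3), the section estimator on coordinate $i$ satisfies
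$$\mathbb ED=(P_i^{(2m)}-P_i^{(m)})\varphi.$$
Given $Z$, both Eval outputs are within $\sqrt{\ell/m}$ of $F_{P_i}(Z)$ in $L^2$. Since $\ell\ge1$,
$$\|D\|_2\le2\sqrt{\ell/m}\ V(g)+\operatorname{osc}r\le2\sqrt\ell\ w(\varphi,m^{-1/2}).$$

*Step 2: one correction.* Given $s$, every corner $x^b$ has law $\bigotimes_i\mu_i$. The product rule gives
$$\mathbb E[C_m\mid s]=\frac{\mathrm d}{\mathrm ds}\Big(\bigotimes_i\big((1-s)P_i^{(m)}+sP_i^{(2m)}\big)\Big)f.$$
Integrating over $s$ yields $\mathbb EC_m=\theta_{2m}-\theta_m$. The triangle inequality yields $\|C_m\|_2\le2\sqrt\ell\,\omega(m^{-1/2})$.

*Step 3: all levels.* The output has mean $\theta_M$. Put $a=\omega(M^{-1/2})$. By Lemma 1, each $P_i^{(M)}$ is within $\sqrt{\ell/M}$ of $P_i$ in Kolmogorov distance. By (1) and Lemma 2, the squared bias is at most $\ell a^2$.

The initial average has variance at most $\omega(1)^2/M\le a^2$. The average at precision $m$ has variance at most
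$$4\ell\,\frac mM\,\omega(m^{-1/2})^2\le4\ell a^2.$$
The averages are independent. By (2) and Lemma 2, the mean squared error is at most
$$(4J+2)\ell a^2\le4L\ell\,\frac nM\,\omega(n^{-1/2})^2\le80L^2H\ell\ \omega(n^{-1/2})^2.\qquad∎$$

**Proof of Corollary 6.** Draw $Z$ uniformly from $[K-1]$ and replace the section estimator by
$$(K-1)\,\Delta\varphi(Z)\,\big(\mathrm{Eval}(m,Z)-\mathrm{Eval}(2m,Z)\big).$$
Its mean is unchanged and its $L^2$ norm is at most $2\sqrt{\ell/m}$. Since $\omega(\eta)\le d\eta$, the preceding proof applies with $d\eta$ in place of $\omega(\eta)$.

The queries no longer depend on $f$. A run of $\widetilde O(d^2/\varepsilon^2)$ rounds therefore provides an estimate for every $f\in\mathcal F$, each accurate to $\varepsilon$ with probability at least $3/4$. Take medians over $\lceil8\ln(2|\mathcal F|/\delta)\rceil$ runs, and apply Hoeffding's inequality and a union bound. ∎

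## Appendix C. Proofs for the General Lower Bound

A *transcript* consists of the learner's randomness, queries and answers. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and three standard facts (see Tsybakov, 2009, Chapter 2).

- **(F1)** Suppose the target equals $\theta_+$ under one prior on instances and $\theta_-$ under another. If the transcript laws are at total variation distance $\tau$, the worst-case mean absolute error is at least $|\theta_+-\theta_-|(1-\tau)/2$.
- **(F2)** For $p,q\in[1/4,3/4]$, we have $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le\frac{16}3(p-q)^2$. By the chain rule, such bounds add over adaptive queries.
- **(F3)** For any event $\mathcal E$, we have $\mathbb P[\mathcal E]\ln(1/\mathbb Q[\mathcal E])\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$.

**Proof of Theorem 4.** Let $\eta=n^{-1/2}$, fix $i$, and choose $x,\mu,\nu$ attaining $\omega_i(\eta)$. Make each coordinate $j\ne i$ equal to $x_j$. Give coordinate $i$ one of the laws
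$$\tfrac12\mu+\tfrac14(\delta_1+\delta_K),\qquad\tfrac12\nu+\tfrac14(\delta_1+\delta_K).$$
The two targets differ by $\omega_i(\eta)/2$. Below $K$, the two cdfs lie in $[1/4,3/4]$ and differ by at most $\eta/2$. By (F2), the transcript divergence is at most $4/3$, so $1-\mathrm{TV}\ge1-\sqrt{2/3}>0.18$. Apply (F1). ∎

**Proof of Corollary 5.** For the upper bound, simulate $\lfloor n/d\rfloor\ge n/(2d)$ rounds and apply Theorem 3 and Lemma 2.

For the lower bound, let $\eta=n^{-1/2}$ and define $T(\lambda)=\lambda^{\otimes d}f$ for every finite measure $\lambda$. Since $f$ is symmetric, polarization gives
$$\sum_{S\subseteq[d]}(-1)^{d-|S|}\,T\Big(\rho+\sum_{i\in S}\lambda_i\Big)=d!\,(\lambda_1\otimes\dots\otimes\lambda_d)f.$$
Choose $x,\mu,\nu$ attaining $\omega_1(\eta)$. Take $\rho=\frac d2(\delta_1+\delta_K)$ and $\lambda_i=\delta_{x_i}$ for $i\ge2$. Subtract the identity with $\lambda_1=\nu$ from the one with $\lambda_1=\mu$. For some $S$ containing $1$, the two values of $T$ differ by at least $d!\,2^{-d}\omega_1(\eta)$.

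The two corresponding measures have the same mass, which lies in $[d+1,2d]$. After normalization, their targets differ by at least $d!\,(4d)^{-d}\omega_1(\eta)$. Both have mass at least $1/4$ at each endpoint, and their cdfs differ by at most $\eta/2$. Conclude as in Theorem 4. ∎

## Appendix D. Proofs for the Dependence on the Dimension

### D.1 Proof of Theorem 7

If step 1 applies, the claimed bound exceeds one. Otherwise, fix $m\in[m_0,M]$, put $\gamma=H/m\in[1/n,1/d]$, and write $v(t)=t(1-t)$. The identity $\mathbb EC_m=\theta_{2m}-\theta_m$ holds for any choice of $g$.

*Step 1: a weighted variation bound.* Let $\varphi:[K]\to[0,1]$ be nondecreasing, and let $\mu$ have cdf $G$. We claim that
$$\sum_{z<K}\sqrt{v(G(z))}\,\Delta\varphi(z)\le\sqrt\gamma+\sqrt{8L\operatorname{Var}_\mu\varphi}.\tag{4}$$
The points with $\min\{G,1-G\}\le\gamma$ contribute at most $\sqrt\gamma$. Group the other points according to whether $G\le1/2$, and according to the dyadic number $a$ with $a/2<\min\{G,1-G\}\le a$. There are at most $2L$ groups. A group on which $\Delta\varphi$ sums to $t$ contributes at most $\sqrt a\,t$.

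On the other hand,
$$\operatorname{Var}_\mu\varphi=\sum_{z,z'<K}G(z\wedge z')\big(1-G(z\vee z')\big)\Delta\varphi(z)\Delta\varphi(z')\ge\sum_{\text{groups}}\frac{at^2}4,$$
because all terms are nonnegative. Cauchy–Schwarz proves (4).

*Step 2: conditional means.* Condition on $s,x^0,x^1$ and let $\varphi_i=2^{-d}\sum_bf_{i,x^b}$. The variables $D_i$ are now independent, with means
$$e_i=(P_i^{(2m)}-P_i^{(m)})\varphi_i.$$
Their second moments are at most $\gamma$, by Lemma 1 and the bounds $V(f_{i,x})\le1$ and $v\le1/4$.

Let $F$ and $G$ be the cdfs of $P_i$ and $\mu_i$. By Lemma 1, each of $F^{(m)}$, $F^{(2m)}$ and $G$ is pointwise within $\sqrt{\gamma v(F)}$ of $F$. Since $v$ is $1$-Lipschitz, $v(F)\le v(G)+\sqrt{\gamma v(F)}$. This implies $\sqrt{v(F)}\le\sqrt{v(G)}+\sqrt\gamma$, and so
$$|F^{(m)}-F^{(2m)}|\le2\sqrt{\gamma v(G)}+2\gamma.$$
By (3) and (4),
$$|e_i|\le4\gamma+2\sqrt{8L\gamma\operatorname{Var}_{\mu_i}\varphi_i}.\tag{5}$$

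*Step 3: the cube.* The function $\varphi_i$ does not depend on $x_i^0$ or $x_i^1$. Hence
$$\mathbb E\operatorname{Var}_{\mu_i}\varphi_i=\tfrac12\,\mathbb E\big(\varphi_i(x_i^1)-\varphi_i(x_i^0)\big)^2.$$
Up to sign, the numbers $(\varphi_i(x_i^1)-\varphi_i(x_i^0))/2$ are the degree-one Fourier coefficients of $b\mapsto f(x^b)$. Their squares sum to at most the variance of this function, which is at most $1/4$. Thus $\sum_i\mathbb E\operatorname{Var}_{\mu_i}\varphi_i\le1/2$.

Using (5), Cauchy–Schwarz and $d\gamma\le1$, we obtain
$$\mathbb E\Big(\sum_ie_i\Big)^2\le32d^2\gamma^2+32Ld\gamma\le64Ld\gamma.\tag{6}$$
Adding the conditional variances gives $\mathbb EC_m^2\le65LdH/m$.

*Step 4: bias and total error.* The derivation of (6) remains valid when each $P_i^{(2m)}$ is replaced by $P_i$. In that case $\mathbb E\sum_ie_i=Pf-\theta_m$. Taking $m=M$ bounds the squared bias by $64LdH/M$.

The initial average has variance at most $dH/(4M)$. Each of the other $J$ averages has variance at most $65LdH/M$. By (2), the mean squared error is at most
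$$65L^2dH/M\le1300L^3H^2d/n.\qquad∎$$

### D.2 Proof of Theorem 8

For $d$ below any fixed constant, apply Theorem 4 to $\mathbb I\{x_1\ge2\}$. We may therefore assume that $d$ is sufficiently large. Let $k=\lceil12\sqrt n\rceil$, so that $2k+2\le K$. We work on $[2k+2]^d$ and extend functions to $[K]^d$ by capping each coordinate at $2k+2$.

*Step 1: instances.* Label the endpoints by $a(1)=a(2k+2)=0$. Label each other point $x$ by $a(x)=1$ if $x$ is odd and $a(x)=-1$ if $x$ is even. Let $\mu_\pm$ put mass $1/4$ on each endpoint and mass $1/(2k)$ on each point labelled $\pm1$. For $\sigma\in\{\pm1\}^d$, let $P_\sigma=\bigotimes_i\mu_{\sigma_i}$.

The cdfs $F_\pm$ differ by at most $1/(2k)$ and lie in $[1/4,3/4]$ wherever they differ. Let $Y_{t,i}$ be independent signs with means $\sigma_i/k$. Answer query $z$ on coordinate $i$ in round $t$ by $1$ with probability
$$\tfrac12\big(F_+(z)+F_-(z)\big)+\tfrac k2\,Y_{t,i}\big(F_+(z)-F_-(z)\big)\in[0,1].$$
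This reproduces the protocol under $P_\sigma$. It therefore suffices to consider estimators that observe the array $Y$.

*Step 2: a code that looks uniform.* Let $q_\sigma$ be the density of $Y$ relative to a uniform array of signs, and let $\bar q$ be its average over all $\sigma$. Then
$$\|q_\sigma\|_2^2=(1+k^{-2})^{nd}\le e^{d/144}.$$
Choose $N=\lceil e^{d/64}\rceil$ independent uniform sign vectors. The average of their densities has expected squared $L^2$ distance at most $e^{d/144}/N$ from $\bar q$. For large $d$, some choice therefore has total variation distance at most $1/100$ from $\bar q$.

Add the negatives of these vectors to obtain a multiset $\mathcal C$ of size $2N$. The distance bound still holds, because $\bar q$ is invariant under a global sign change.

*Step 3: a statistic that detects the code.* Define
$$B(x)=\min_{\tau\in\mathcal C}\#\{i:a(x_i)=-\tau_i\},\qquad W(x)=B(x)+\#\{i:a(x_i)=1\}\in[0,2d].$$
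If $\sigma$ is uniform on $\mathcal C$, then $B(X)=0$ and $\mathbb EW(X)=d/4$.

If $\sigma$ is uniform on $\{\pm1\}^d$, each count in the minimum has law $\mathrm{Bin}(d,1/4)$. Hoeffding's inequality gives $\mathbb P[B(X)\le d/8]\le2Ne^{-d/32}$. For large $d$, it follows that $\mathbb EW(X)\ge d/4+d/10$.

Suppose an estimator of $P_\sigma W$ has worst-case mean absolute error $R$. Clip it to $[0,2d]$. By Step 2, its means under the two priors differ by at most $2d/100$. Thus $d/10\le2R+2d/100$, that is,
$$R\ge d/25.\tag{7}$$
Changing one coordinate changes $W$ by at most two. The sections of $f=W/(4k+2)$ therefore have variation at most one, and (7) proves the first claim.

*Step 4: making the function monotone.* Let $S(x)=\sum_i(x_i-\mathbb I\{a(x_i)=1\})$. Its law under $P_\sigma$ does not depend on $\sigma$, and its variance is at most $d(k+1)^2$. The function $S+W=\sum_ix_i+B$ is nondecreasing, since a unit step changes $B$ by at most one.

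Put $\rho=80(k+1)\sqrt d$. With clipping to $[0,1]$, define
$$f=\operatorname{clip}\Big(\frac12+\frac{S-\mathbb ES+W}\rho\Big),\qquad f_0=\operatorname{clip}\Big(\frac12+\frac{S-\mathbb ES}\rho\Big).$$
Then $f$ is nondecreasing, and $P_\sigma f_0$ is a known constant.

Since $d\le n$, we have $W\le\rho/4$. By Chebyshev's inequality, neither function is clipped outside an event of probability $1/400$. Also, $0\le\rho(f-f_0)\le W$ everywhere. Hence
$$\big|\rho(P_\sigma f-P_\sigma f_0)-P_\sigma W\big|\le d/200.$$
By (7), $\rho R_n(f)\ge d/25-d/200$, which proves the second claim. ∎

## Appendix E. Proofs for Comparing Two Variables

### E.1 Proof of Theorem 9

Let $N=\lfloor\sqrt K\rfloor$ and $k=\lceil\sqrt{48n/\ln K}\rceil$. The assumption on $K$ gives $2kN+2\le K$ and $N/(2n)\ge K^{1/4}\ge16$. For $u\in[2N]$, define
$$\mu_u=\frac14(\delta_1+\delta_K)+\frac1{2k}\sum_{j=0}^{k-1}\delta_{1+2Nj+u}.$$

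Draw $\alpha$ uniformly from $[N]$. The first prior uses $\mu_{2\alpha-1}\otimes\mu_{2\alpha}$, and the second swaps the factors. Under each prior the target does not depend on $\alpha$. The two targets differ by $k(2k)^{-2}=1/(4k)$.

The cdfs of $\mu_{2\alpha-1}$ and $\mu_{2\alpha}$ differ only at the thresholds $2Nj+2\alpha$. Let $\mathcal E$ be the event that one of these is queried. The two joint laws of $\alpha$ and the transcript agree outside $\mathcal E$. Their total variation distance is thus at most $\mathbb P[\mathcal E]$, computed under the first prior.

Consider a reference experiment that uses $\mu_1\otimes\mu_1$ and draws $\alpha$ independently. In it, $\mathcal E$ has probability at most $2n/N$. All the cdfs above are within $1/(2k)$ of each other. By (F2), the divergence from the reference is at most $3n/k^2\le(\ln K)/16$. By (F3),
$$\mathbb P[\mathcal E]\le\frac{(\ln K)/16+\ln2}{(\ln K)/4}\le\frac12.$$
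Now (F1) gives $R_n(f)\ge1/(16k)$, which is the first claim.

For a non-adaptive learner, use the same construction with $k=1$. The thresholds are independent of $\alpha$, so $\mathbb P[\mathcal E]\le2n/N\le1/2$. Then (F1) gives $1/16$. ∎

### E.2 Proof of Theorem 10

Let $F,G$ be the two cdfs. The target is $\int F\,\mathrm dG$. We may assume $n\ge2$, and we set $k=\lceil n^{2/5}\rceil$.

*Upper bound.* Split $[0,1]$ into $k$ equal cells. Let $\widehat F_j$ be $k/n$ times the number of positive answers for $X_1$ at thresholds in cell $j$. Its mean $\bar F_j$ is the average of $F$ over that cell. Define $\widehat G_j$ and $\bar G_j$ likewise, except that $\widehat G_k=\bar G_k=1$. Return
$$\widehat\theta=\sum_{j<k}\widehat F_j(\widehat G_{j+1}-\widehat G_j).$$

Choose $y_j$ in the closure of cell $j$ with $G(y_j)=\bar G_j$, taking $y_k=1$. On $[y_j,y_{j+1}]$ we have $|F-\bar F_j|\le4/k$, and $G(y_1)\le2/k$. The bias is therefore at most $6/k$.

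Write $\xi=\widehat F-\bar F$ and $\zeta=\widehat G-\bar G$. These vectors are independent and centered. For fixed weights $c_j$,
$$\mathbb E\Big(\sum_jc_j\xi_j\Big)^2\le\frac kn\sum_jc_j^2,$$
and the same holds for $\zeta$.

In $\widehat\theta-\mathbb E\widehat\theta$, the terms linear in $\xi$ or $\zeta$ have weights at most $4/k$ in absolute value. Their second moments are thus $O(1/n)$. Conditioning on $\zeta$ shows that the remaining term $\sum_j\xi_j(\zeta_{j+1}-\zeta_j)$ has second moment at most $4k^3/n^2$. The mean squared error is
$$O(k^{-2}+n^{-1}+k^3n^{-2})=O(n^{-4/5}).$$

*Lower bound.* On $[0,1]$, let
$$a(x)=\frac{\sin2\pi x}{2\pi},\qquad b(x)=\frac{\cos4\pi x-\cos2\pi x}{6\pi},$$
and extend both by zero. They are $1$-Lipschitz, bounded by $1/(2\pi)$, and have integral zero. Moreover, $\kappa:=\int ab'=1/(12\pi)$.

Split $[1/4,3/4]$ into $k$ cells of width $h=1/(2k)$, with left endpoints $x_j$. For signs $\sigma_j,\tau_j$, set
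$$F(x)=x+h\sum_j\sigma_j\,a\Big(\frac{x-x_j}h\Big),\qquad G(x)=x+h\sum_j\tau_j\,b\Big(\frac{x-x_j}h\Big).$$
Both densities lie in $[0,2]$, and $\int F\,\mathrm dG=\frac12+\kappa h^2\sum_j\sigma_j\tau_j$. The two priors draw $\sigma$ uniformly and set $\tau=\pm\sigma$. Their targets differ by $\kappa h$.

Condition on the thresholds. Let $N_j,N_j'$ count those in cell $j$ for the two variables. Write the law of the first variable's answers in this cell as $p_{\sigma_j}=\bar p\,(1+\sigma_ju)$, where $\bar p=(p_++p_-)/2$. By (F2),
$$\bar p(u^2)\le\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\mathrm{KL}(p_+\|p_-)\le N_jh^2.$$
Similarly, the second variable's answers have law $\bar q\,(1+\tau_ju')$, with $\bar q(u'^2)\le N_j'h^2$.

Under either prior the cells are independent, and the answers in cell $j$ have law $(\bar p\otimes\bar q)(1\pm uu')$. Its divergence from $\bar p\otimes\bar q$ is at most the corresponding $\chi^2$ divergence, which is at most $N_jN_j'h^4$. Answers outside the cells have the same law under both priors.

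Sum over cells and use $\mathbb E[N_jN_j']=n^2h^2$. Each transcript law then has divergence at most $n^2h^5/2$ from a common reference. By Pinsker's inequality, the two laws are at total variation distance at most $nh^{5/2}\le1/2$. Finally, (F1) gives error at least $\kappa h/4=\Omega(n^{-2/5})$. ∎
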